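# The Recent History Functional Linear Model Is Hardest at Intermediate Window Widths: Minimax Rates for Sparse Longitudinal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax prediction risk of the recent history functional linear model as a function of the number $n$ of subjects and the width $\delta$ of the sliding window, up to constants that depend on neither. The window is known. Each subject has a bounded number, at least two, of noisy measurements at random times with known density. The predictor covariance is unknown and may be nonstationary, but is equivalent to a Matérn covariance of non-integer smoothness $\nu$. The regression function, rescaled to the window, has smoothness $r_1$ in time and $r_2$ in lag, where $1/r_1+1/r_2<2$.

The model lies between the varying coefficient model and the historical model, but its risk does not lie between theirs. If the error is uncorrelated with the predictor in and before the window, the risk peaks at $\delta=n^{-1/(4\nu+1)}$ with height $n^{-2\nu/(4\nu+1)}$, however smooth the regression function is. This exceeds the risk at both ends by a power of $n$. The same width is the threshold for consistent estimation of the rescaled regression function. For $r_1\ge\nu$ we also find the rate when the error is uncorrelated with the predictor inside the window only. That rate can be polynomially slower, and it has further peaks when $\nu>1$.

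## 1 Introduction

Longitudinal studies often record a predictor $X$ and a response $Y$ at a few irregular visits per subject. The varying coefficient model of Hastie and Tibshirani (1993) relates $Y(t)$ to one value of $X$. The historical functional linear model of Malfait and Ramsay (2003) relates it to a long stretch of the past. Kim (2010) and Kim et al. (2011) introduced the recent history functional linear model to connect the two:

$$Y(t)=\alpha(t)+\int_{\Delta_t}\beta(s,t)X(s)\,ds+\varepsilon(t),\qquad \Delta_t=[t-\delta_1,\,t-\delta_2]. \tag{1.1}$$

The width $\delta=\delta_1-\delta_2$ determines where the model sits between them.

Kim (2010, Chapter 5) pointed out that a narrow window contains very few measurements, and proposed pooling covariance information across subjects. The theory given there keeps both the window and the number of basis functions fixed. It therefore does not say how the attainable accuracy changes with $\delta$, or whether a short memory makes the model easier to learn.

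We answer this question for all $0<\delta\le1$, under the assumptions summarized in the abstract and listed in Appendix A. When the error is uncorrelated with the predictor in and before the window, the minimax prediction risk is of order

$$n^{-\kappa}+\delta^{2\nu}\min\{1,(n\delta^{4\nu+1})^{-\rho}\}.$$

Here $\kappa$ is the usual varying coefficient exponent, and $\rho$ is the exponent for a window of fixed length. As the window shrinks, this risk first increases and only later decreases.

The reason is as follows. Consider an effect that oscillates within the window. It contributes a variance of order $\delta^{2\nu}$ to the response. It changes the cross-covariance by an amount of order $\delta^{2\nu}$, essentially on a strip of width $\delta$. Sparse data therefore carry information of order $n\delta^{4\nu+1}$ about it. At $\delta=n^{-1/(4\nu+1)}$ the effect cannot be learned, although it still dominates the prediction error.

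A second finding concerns the definition of the model. Kim (2010) writes it as an equation with an error process in Chapters 3 and 4, and as a conditional mean given the predictor on $\Delta_t$ in Chapter 5. We show that restricting the error on the window only, or on the whole past, gives the same rate for $\delta\ge n^{-1/(4\nu+1)}$. For narrower windows and $r_1\ge\nu$, the rates can differ by a power of $n$.

Section 2 reviews related work and Section 3 describes the data. Section 4 gives the estimator and the theorems, and Section 5 discusses their limits. Assumptions and proofs are collected in Appendices A and B.

## 2 Literature Review

**Functional linear models.** Yao et al. (2005) estimated functional linear models from sparse data by pooling covariances. Zhou et al. (2023) obtained rates for a scalar response under sufficiently dense sampling. The closest minimax result is that of Yan and Yao (2026), who found optimal prediction rates for function-on-function regression at all sampling frequencies. Their domain is a fixed rectangle, and their error process is independent of the predictor. Like them, we estimate covariance functionals without bias from distinct visits. Kneip et al. (2026) studied identification and estimation when a concurrent and a historical effect are both present. None of these results is uniform over shrinking windows.

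**Varying coefficient models.** As $\delta\to0$ with $\delta_2>0$, (1.1) becomes a varying coefficient model whose covariate is not observed together with the response. Kernel estimators for such asynchronous data converge more slowly than for synchronous data (Cao et al., 2015; Liu et al., 2023). Chang et al. (2023) obtained faster rates by functional calibration. Our results at $\delta\to0$ and at $\delta=1$ are in line with this literature and with Yan and Yao (2026). The contribution of this paper is the behavior in between.

**Related ideas.** The distinction between conditioning on part of a covariate path and on all of it goes back to Pepe and Anderson (1994). Lai and Small (2007) used the additional moment conditions to gain efficiency in parametric models. Şentürk and Müller (2008) used earlier predictor values as instruments against measurement error. Minimizing a moment criterion over a compact class follows Newey and Powell (2003). The orders in Lemma 1 parallel the flat limit of kernel matrices studied by Barthelmé and Usevich (2021).

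## 3 Data and Model

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$ on $\mathcal T=[-2,1]$, with $n\ge2$. We observe

$$T_{ij},\qquad X_{ij}=X_i(T_{ij})+e_{ij},\qquad Y_{ij}=Y_i(T_{ij})+e'_{ij},\qquad j=1,\dots,N_i,$$

where $2\le N_i\le m$. The mean functions are unknown. So are the covariances $G_X$, $G_Y$ and $G_{XY}(s,t)=\operatorname{cov}\{X(s),Y(t)\}$.

Model (1.1) is imposed for $t\in[0,1]$, with $E\varepsilon(t)=0$ and known $\delta_2\in[0,1]$ and $\delta\in(0,1]$. We write

$$\beta(s,t)=\delta^{-1}b\{t,(t-\delta_2-s)/\delta\},\qquad s\in\Delta_t,$$

and $\beta=0$ elsewhere. The function $b$ on $[0,1]^2$ belongs to the smoothness class $\mathcal B$ of (A4). With this scaling the regression term equals $\int_0^1b(t,v)X(t-\delta_2-\delta v)\,dv$, which tends to a varying coefficient term as $\delta\to0$.

We consider three conditions on the error, each weaker than the one before.

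- **(I)** $\varepsilon$ is independent of $X$.
- **(P)** $\operatorname{cov}\{\varepsilon(t),X(s)\}=0$ for all $s\le t-\delta_2$.
- **(W)** $\operatorname{cov}\{\varepsilon(t),X(s)\}=0$ for all $s\in\Delta_t$.

Condition (P) allows the response to feed back into later predictor values. Condition (W) follows from the conditional mean formulation.

For $g\in L^2[0,1]$, put $g^\delta(u)=\delta^{-1}g(u/\delta)1\{0\le u\le\delta\}$, and let $b^\delta(t,\cdot)=b(t,\cdot)^\delta$. For $\phi\in L^2([0,1]^2)$, put

$$X[\phi](t)=\int_0^1\phi(t,u)X(t-\delta_2-u)\,du .$$

Then $Y=\alpha+X[b^\delta]+\varepsilon$. With $X^*$ a new predictor trajectory, the prediction risk of $\hat b$ is

$$E\int_0^1\operatorname{var}\{X^*[(\hat b-b)^\delta](t)\mid\text{data}\}\,dt .$$

Let $R_I(n,\delta)\le R_P(n,\delta)\le R_W(n,\delta)$ be the minimax risks over all distributions that satisfy (A1)–(A4) and the indicated condition.

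Throughout, $p=2\nu+1$, $q=\lceil\nu\rceil$, and $\|\cdot\|$ is the $L^2$ norm. We use

$$\|f\|_{H^a}^2=\frac1{2\pi}\int|\hat f(\omega)|^2(1+\omega^2)^a\,d\omega,\qquad \|f\|_*=\|f\|_{H^{-p/2}},\qquad |||\phi|||^2=\int_0^1\|\phi(t,\cdot)\|_*^2\,dt .$$

By (A1), the risk is equivalent to $E|||(\hat b-b)^\delta|||^2$. The constants $c$, $C$ and those implied by $\asymp$ depend only on the constants in Appendix A. They never depend on $n$, $\delta$ or $\delta_2$.

## 4 Estimation and Asymptotic Properties

Define

$$\kappa=\frac{2r_1}{2r_1+1},\qquad \sigma=2r_2+2p+1+\frac{r_2}{r_1},\qquad \rho=\frac{2r_2+p}{\sigma},$$

$$n_\delta=n\delta^{4\nu+1},\qquad \delta_c=n^{-1/(4\nu+1)},\qquad H_n(\delta)=\delta^{2\nu}\min(1,n_\delta^{-\rho}).$$

For $j=0,\dots,q-1$, put

$$U_j(D)=\delta^{2j}\min\{1,(n\delta^{2j}D^{2j+1})^{-\kappa}\}.$$

Let $D_j^\circ\in(0,1]$ be the unique solution of $U_j(D)=D^{2(\nu-j)}$, and let $D_j=\max(\delta,D_j^\circ)$.

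We write $[x]_2$ for the smallest of $1,2,4,\dots$ that is at least $x$. The space $\mathcal P_J$ consists of the piecewise polynomials of degree less than $M$ on $J$ equal cells of $[0,1]$, with $M$ as in (A4).

### 4.1 Proposed estimation algorithm

Let $f_T$ be the design density, $\tilde X_{ij}=X_{ij}/f_T(T_{ij})$ and $\tilde Y_{ij}=Y_{ij}/f_T(T_{ij})$. Split the subjects into $\lfloor n/2\rfloor$ disjoint pairs $(i,i')$. For a kernel $F$ on $\mathcal T^2$, put

$$\hat G_{XY}(F)=\frac1{\lfloor n/2\rfloor}\sum_{(i,i')}\tilde X_{i1}\{F(T_{i1},T_{i2})\tilde Y_{i2}-F(T_{i1},T_{i'1})\tilde Y_{i'1}\}.$$

Define $\hat G_X(F)$ in the same way with $X$ in place of $Y$. These statistics are unbiased for $\iint FG_{XY}$ and $\iint FG_X$.

An *instrument* is a function $\psi(t,u)$ on $[0,1]^2$, extended by zero. Let $F_\psi(s,t)=\psi(t,t-\delta_2-s)$. For $b'\in\mathcal B$ with regression function $\beta'$, put

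$$F_{\psi,b'}(s,s')=\int_0^1F_\psi(s,t)\beta'(s',t)\,dt,\qquad \Psi(\psi,b')=\hat G_{XY}(F_\psi)-\hat G_X(F_{\psi,b'}).$$

Given a finite list of instruments, the estimator solves the convex problem

$$\hat b\in\arg\min_{b'\in\mathcal B}\ \sum_\psi\Psi(\psi,b')^2. \tag{4.1}$$

We take the minimizer of smallest norm. The instruments depend on the window width.

**Wide windows, $\delta\ge\delta_c$.** For $0\le i<q$, let $\mathcal V_i$ be the polynomials of degree at most $i$, and let $\lambda_i=\delta^{2i}$. For $k\ge0$, let $\mathcal V_{q+k}=\mathcal P_{2^k}$ and $\lambda_{q+k}=\delta^{2\nu}2^{-kp}$. Put $\mathcal V_{-1}=\{0\}$, $d_i=\dim\mathcal V_i$, and

$$K=[\max(2,n_\delta^{1/\sigma})]_2,\qquad \ell=q+\log_2K,\qquad J_i=[(n\delta\lambda_i^2/d_i)^{1/(2r_1+1)}]_2 .$$

For each $i\le\ell$, use the instruments $w(t)g^\delta(u)$. Here $w$ runs over an $L^2$-orthonormal basis of $\mathcal P_{J_i}$. The function $g$ runs over an orthonormal basis of $\mathcal V_i\ominus\mathcal V_{i-1}$, where the complement and the basis refer to the norm $\|g^\delta\|_*$.

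**Narrow windows, $\delta<\delta_c$.** Let $\pi_0,\dots,\pi_{q-1}$ be the polynomials of degree less than $q$ with $\int_0^1v^i\pi_j(v)\,dv=j!\,1\{i=j\}$ for $i<q$. Put

$$f_{j,D}(u)=D^{-j-1}\pi_j(u/D)1\{0\le u\le D\}.$$

For each $j<q$, use the instruments $w(t)f_{j,D}(u)$, with $w$ in an orthonormal basis of $\mathcal P_J$.

- Under (P), take $J=[n^{1/(2r_1+1)}]_2$ and $D=D_*$, a small constant fixed in the proof of Theorem 1.
- Under (W), take $D=D_j$ and $J=[x_j^{1/(2r_1+1)}]_2$, where $x_j=n\delta^{2j}D_j^{2j+1}$. Omit the index $j$ if $x_j<1$.

For wide windows, (4.1) uses covariance equations inside the window, as Kim (2010) does. For narrow windows, the instruments may occupy a wider window than the regression function. Under (W) such instruments are only approximately valid, and $D_j^\circ$ balances the resulting bias against the estimation error.

### 4.2 Minimax rates

**Theorem 1.** *Under Assumptions (A1)–(A4) of Appendix A, for all $n\ge2$, $0<\delta\le1$ and $0\le\delta_2\le1$,*

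$$R_I(n,\delta)\asymp R_P(n,\delta)\asymp n^{-\kappa}+H_n(\delta).$$

*The estimator (4.1) attains this rate. The lower bound already holds when $X$ is a known stationary Gaussian process, $\varepsilon\equiv0$, and the measurement errors are independent standard normal.*

**Theorem 2.** *Under (A1)–(A4) and (W), for the same $n$, $\delta$ and $\delta_2$, the estimator (4.1) has risk at most $C\{H_n(\delta)+\sum_{j<q}U_j(D_j)\}$. If in addition $r_1\ge\nu$, then*

$$R_W(n,\delta)\asymp H_n(\delta)+\sum_{j=0}^{q-1}U_j(D_j).$$

*For $\delta\ge\delta_c$, $R_W(n,\delta)\asymp H_n(\delta)$ without this additional condition.*

The condition $r_1\ge\nu$ is automatic when $\nu\le1/2$. The next result concerns the regression function itself. It supplies the optimal rate and number of basis functions, a question raised in Chapter 6 of Kim (2010).

**Theorem 3.** *Under (A1)–(A4) and any one of (I), (P) and (W),*

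$$\inf_{\hat b}\sup E\|\hat b-b\|^2\asymp\min\{1,(n\delta^{4\nu+1})^{-2r_2/\sigma}\},$$

*and (4.1) attains this rate. In particular, $b$ is uniformly consistently estimable if and only if $n\delta^{4\nu+1}\to\infty$.*

### 4.3 Dependence on the window width

**Corollary 1.** *Assume (A1)–(A4).*

*(a) Under each of (I), (P) and (W), the minimax prediction risk at $\delta=\delta_c$ is of order $n^{-2\nu/(4\nu+1)}$. This exceeds, by a positive power of $n$, both the risk at $\delta=1$ and its upper limit as $\delta\to0$. Under (I) and (P) it is the largest order over all $\delta$.*

*(b) Let $r_1\ge\nu$ and $\delta=n^{-x}$. Then $\log R_W/\log n$ converges to a continuous piecewise linear function of $x\ge0$. This function has a strict local maximum at $x=1/(4y+1)$, with value $-2y/(4y+1)$, for $y=\nu$ and for every integer $y\in(\nu/2,\nu)$.*

Table 1 illustrates the theorems for a predictor of Ornstein–Uhlenbeck type.

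**Table 1.** Minimax prediction risk for $\nu=1/2$ and $r_1=r_2=2$.

| Window width | Under (I) or (P) | Under (W) |
|---|---|---|
| $\delta\le n^{-4/5}$ | $n^{-4/5}$ | $n^{-4/9}$ |
| $n^{-4/5}\le\delta\le n^{-4/9}$ | $\delta$ | $n^{-4/9}$ |
| $n^{-4/9}\le\delta\le n^{-1/3}$ | $\delta$ | $\delta$ |
| $n^{-1/3}\le\delta\le1$ | $n^{-3/5}\delta^{-4/5}$ | $n^{-3/5}\delta^{-4/5}$ |

Placing the visits inside the window cannot restore the varying coefficient rate at all widths, because $\kappa>1/2$ and the following bound holds.

**Proposition 1.** *Assume (A1), (A3) and (A4). Replace (A2) by any schedule with at most $m$ visits per subject that is independent of the trajectories. The schedule may depend on $n$, $\delta$ and $\delta_2$. Then $R_I(n,n^{-1/(4\nu)})\ge cn^{-1/2}$.*

## 5 Discussion

With sparse data, a shorter window does not always give an easier model. Using few basis functions does not remove the peak either. For $\delta\le\delta_c$, the lower bound $c\delta^{2\nu}$ is proved within a fixed finite-dimensional family that has two basis functions in the lag.

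Several questions remain. The estimator uses the lags, the design density and the class parameters, and we do not study adaptation to them. We do not treat integer $\nu$ or a growing number of visits. The lower bound of Theorem 2 for narrow windows requires $r_1\ge\nu$, and we do not know whether the upper bound is sharp otherwise. When $\delta_2$ is close to zero, that lower bound also uses the freedom in (A3) for the two measurement errors at one visit to be correlated.

## Appendix A: Assumptions

The constants $\nu,r_1,r_2,M,L,m$ and $A$ are fixed. We take $A\ge A_0(\nu)$, so that the Gaussian examples in Appendix B satisfy (A3).

**(A1)** The number $\nu>0$ is not an integer. For every $f\in L^2(\mathcal T)$, extended by zero,

$$A^{-1}\|f\|_*^2\le\operatorname{var}\int_{\mathcal T}f(s)X(s)\,ds\le A\|f\|_*^2 .$$

**(A2)** The $N_i$ are fixed, with $2\le N_i\le m$. The $T_{ij}$ are i.i.d. and independent of the trajectories. Their density is known and satisfies $A^{-1}\le f_T\le A$ on $\mathcal T$.

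**(A3)** The processes are measurable. Given the trajectories and the times, the pairs $(e_{ij},e'_{ij})$ are independent and have mean zero, with laws that depend only on $T_{ij}$. The fourth moments of $X(t)$ and $Y(t)$, and the conditional fourth moments of the errors, are at most $A$.

**(A4)** The positive numbers $r_1,r_2$ satisfy $1/r_1+1/r_2<2$, and $M\ge\max(r_1,r_2,p)$ is an integer. The class $\mathcal B$ consists of all $b\in L^2([0,1]^2)$ such that, for all powers of two $J$ and $K$,

$$\|b\|\le L,\qquad \operatorname{dist}(b,\mathcal P_J\otimes L^2)\le LJ^{-r_1},\qquad \operatorname{dist}(b,L^2\otimes\mathcal P_K)\le LK^{-r_2}.$$

Assumption (A1) says that the reproducing kernel Hilbert space of $X$ is $H^{\nu+1/2}(\mathcal T)$. It covers Matérn processes and Brownian motion with a random initial value. It is preserved by adding independent smooth random effects, and it requires no gaps between eigenvalues. The class $\mathcal B$ contains a ball of the Hölder space with smoothness $(r_1,r_2)$.

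## Appendix B: Proofs

Assumption (A4) gives $r_1>1/2$, and so $\kappa>1/2$. Direct calculation gives

$$2r_1\sigma-(2r_1+1)(2r_2+p)=2r_1(p+1)-p>0,$$

$$(2p-1)(2r_2+p)-(p-1)\sigma=2r_2p+1-(p-1)r_2/r_1>0 .$$

Hence

$$\frac{2\nu}{4\nu+1}<\rho<\kappa. \tag{B.1}$$

We use three standard facts about Sobolev spaces.

First, $H^{p/2}$ embeds in the Hölder space $C^\nu$. For $0\le i\le q$, this gives

$$\Big|y(u)-\sum_{k<i}y^{(k)}(0)u^k/k!\Big|\le C|u|^{\min(i,\nu)}\|y\|_{H^{p/2}}. \tag{B.2}$$

Second, let $0<a\le M$, and divide an interval into cells of length $h\le1$. On that interval, $y\in H^a$ is within $Ch^a\|y\|_{H^a}$ in $L^2$ of a piecewise polynomial of degree less than $M$. To see this, split $y$ at frequency $1/h$ and apply Taylor's formula to the low-frequency part. By duality,

$$\|g^\delta\|_{H^{-a}}\le C(\delta/K)^a\delta^{-1/2}\|g\|\qquad\text{if }g\perp\mathcal P_K. \tag{B.3}$$

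Third, suppose $y\in C_c^\infty$ satisfies $\|y\|\le C\|f\|$, $\|y^{(M)}\|\le Ch^{-M}\|f\|$ and $\int fy\ge c\|f\|^2$, where $h\le1$. Interpolation gives $\|y\|_{H^{p/2}}\le Ch^{-p/2}\|f\|$. Therefore

$$\|f\|_*\ge ch^{p/2}\|f\|. \tag{B.4}$$

For $j<q$, let $\partial_j\in H^{-p/2}$ be the functional $y\mapsto y^{(j)}(0)$.

**Lemma 1.** *For $\delta,D\in(0,1]$, $i\ge0$ and $j<q$:*

*(a) if $g\in\mathcal V_i$, then $\|g^\delta\|_*^2\ge c\lambda_i\|g\|^2$;*

*(b) if $g\perp\mathcal V_{i-1}$ in $L^2$, then $\|g^\delta\|_*^2\le C\lambda_i\|g\|^2$;*

*(c) $\|f_{j,D}-\partial_j\|_*\le CD^{\nu-j}$.*

*Proof.* (a) For $i<q$, let $y$ be the polynomial $\delta^ig(u/\delta)$ times a fixed smooth cutoff that equals one on $[0,1]$. The coefficients of this polynomial are $O(\|g\|)$. So $\|y\|_{H^{p/2}}\le C\|g\|$, while $\int g^\delta y=\delta^i\|g\|^2$.

For $i=q+k$, obtain $y$ by multiplying $g^\delta$, on each cell of length $h=\delta2^{-k}$, by a rescaled copy of a fixed nonnegative bump. Equivalence of norms on polynomials verifies the conditions of (B.4). The claim follows since $\|g^\delta\|=\delta^{-1/2}\|g\|$.

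(b) For $i\le q$, subtract the Taylor polynomial from $y$ in $\int g^\delta y$ and use (B.2). For $i>q$, use (B.3) with $a=p/2$.

(c) The two functionals agree on polynomials of degree less than $q$, and $\int|f_{j,D}|\le CD^{-j}$. Use (B.2) with $i=q$. ∎

Define

$$\langle\phi,\psi\rangle_G=\int_0^1\operatorname{cov}\{X[\phi](t),X[\psi](t)\}\,dt,\qquad \iota(\psi)=\int_0^1\operatorname{cov}\{X[\psi](t),\varepsilon(t)\}\,dt .$$

Then

$$E\Psi(\psi,b')=\langle\psi,(b-b')^\delta\rangle_G+\iota(\psi). \tag{B.5}$$

**Lemma 2.** *The class $\mathcal B$ is compact in the supremum norm, and*

$$E\sup_{b'\in\mathcal B}|\Psi(\psi,b')-E\Psi(\psi,b')|^2\le C\|\psi\|^2/n .$$

*Proof.* For powers of two $J$ and $K$, let

$$\mathcal E_{JK}=(\mathcal P_J\ominus\mathcal P_{J/2})\otimes(\mathcal P_K\ominus\mathcal P_{K/2}),$$

with $\mathcal P_{1/2}=\{0\}$ and complements taken in $L^2$. The component of $b'\in\mathcal B$ in $\mathcal E_{JK}$ has norm at most $\gamma_{JK}=C\min(J^{-r_1},K^{-r_2})$. An orthonormal basis $\{z\}$ of $\mathcal E_{JK}$ satisfies $\sum_zz(t,v)^2\le CJK$. Since $1/r_1+1/r_2<2$,

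$$\sum_{J,K}(JK)^{1/2}\gamma_{JK}<\infty .$$

So the expansion of $b'$ converges in the supremum norm, uniformly over $\mathcal B$. We identify $b'$ with this sum. Compactness follows, and with it the existence of the minimizer in (4.1).

By (A2) and (A3), both $\hat G_{XY}(F)$ and $\hat G_X(F)$ have variance at most $C\|F\|^2/n$. This handles the first term of $\Psi$. For the second term, a change of variable gives

$$F_{\psi,z}(s,s')=\int_0^1F_\psi(s,s'+\delta_2+\delta v)\,z(s'+\delta_2+\delta v,v)\,dv .$$

By Jensen's inequality, $\sum_z\|F_{\psi,z}\|^2\le CJK\|\psi\|^2$.

Let $\xi(b')$ be the centered version of $\hat G_X(F_{\psi,b'})$. It is linear and continuous in $b'$, so

$$\sup_{\mathcal B}|\xi|\le\sum_{J,K}\gamma_{JK}\Big\{\sum_z\xi(z)^2\Big\}^{1/2}.$$

By Minkowski's inequality, the root mean square of the right side is at most $C\|\psi\|n^{-1/2}\sum_{J,K}(JK)^{1/2}\gamma_{JK}$. ∎

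**Lemma 3.** *Let $\psi_1,\dots,\psi_d$ be the instruments. Suppose there are functions $\phi_1,\dots,\phi_d$ and a constant $c_0>0$ such that, for all $x\in\mathbb R^d$,*

$$|||\textstyle\sum_ix_i\phi_i|||\ge c_0|x|,\qquad |||\sum_ix_i(\psi_i-\phi_i)|||\le c_0|x|/(2A^2). \tag{B.6}$$

*Let $\mathfrak a$ be the supremum over $b'\in\mathcal B$ of the $|||\cdot|||$-distance from $b'^\delta$ to the span of the $\phi_i$. Then, with $C$ depending also on $c_0$,*

$$E|||(\hat b-b)^\delta|||^2\le C\Big\{\mathfrak a^2+\frac1n\sum_i\|\psi_i\|^2+\sum_i\iota(\psi_i)^2\Big\}.$$

*Proof.* Put $h=(\hat b-b)^\delta$ and $S^2=\sum_i\langle\psi_i,h\rangle_G^2$. Let $\phi=\sum_ix_i\phi_i$ be the $|||\cdot|||$-projection of $h$ onto the span, and let $\psi=\sum_ix_i\psi_i$. Then $c_0|x|\le|||h|||$ and $|||h-\phi|||\le2\mathfrak a$. By (A1),

$$\begin{aligned}A^{-1}|||h|||^2&\le\langle\psi,h\rangle_G+\langle\phi-\psi,h\rangle_G+\langle h-\phi,h\rangle_G\\&\le c_0^{-1}S\,|||h|||+(2A)^{-1}|||h|||^2+2A\mathfrak a\,|||h||| .\end{aligned}$$

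Hence $|||h|||\le C(S+\mathfrak a)$.

Write $\Psi(b')$ and $\iota$ for the vectors indexed by the instruments, and let $\zeta=\sup_{b'}|\Psi(b')-E\Psi(b')|$. By (4.1) and (B.5), $|\Psi(\hat b)|\le|\Psi(b)|\le|\iota|+\zeta$. A second use of (B.5) gives $S\le2|\iota|+2\zeta$. Finally, $E\zeta^2\le Cn^{-1}\sum_i\|\psi_i\|^2$ by Lemma 2. ∎

**Setting for the lower bounds.** We take $X$ to be the centered stationary Gaussian process on $\mathbb R$ whose covariance $\Gamma$ has Fourier transform $(1+\omega^2)^{-p/2}$. Then $\operatorname{var}\int fX=\|f\|_*^2$, and the reproducing kernel Hilbert space is $H^{p/2}$. Also $\|\Gamma*f\|_{H^{p/2}}=\|f\|_*$ and $\|\Gamma*f\|=\|f\|_{H^{-p}}$.

Fix $w\in C_c^\infty(0,1)$ with $\|w\|=1$ that is orthogonal to all polynomials of degree less than $M$. Put $w_l(t)=J^{1/2}w(Jt-l+1)$ for $l=1,\dots,J$. Let $\mathcal Z_K$ be the span of $w(Kv-k+1)$, $k=1,\dots,K$.

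Suppose $b=\sum_lw_l(t)g_l(v)$ with $g_l\in\mathcal Z_K$. Then $\|\partial_t^Mb\|\le CJ^M\|b\|$, so

$$\operatorname{dist}(b,\mathcal P_{J'}\otimes L^2)\le C\|b\|\min\{1,(J/J')^M\}\le C\|b\|(J/J')^{r_1}.$$

The same argument applies in $v$. Therefore

$$\|b\|\le c\min(J^{-r_1},K^{-r_2})\quad\Longrightarrow\quad b\in\mathcal B. \tag{B.7}$$

If the $g_l$ are instead polynomials of degree less than $M$, then (B.7) holds with $K=1$.

**Lemma 4.** *Consider models with $b_\theta=a\sum_{i=1}^d\theta_iz_i$, $\theta\in\{-1,1\}^d$, and a common law of $X$. Suppose that, given the times, each subject's data are centered Gaussian with covariance at least half the identity. Let $S_\theta(t)$ be the covariance matrix of $(X_{ij},Y_{ij})$ given $T_{ij}=t$. Suppose that, whenever $\theta$ and $\theta'$ differ in one coordinate,*

$$n\big\{\|G_{XY}^\theta-G_{XY}^{\theta'}\|^2+\|G_Y^\theta-G_Y^{\theta'}\|^2+\|S_\theta-S_{\theta'}\|^2\big\}\le c \tag{B.8}$$

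*for a sufficiently small $c$. Take any Hilbert norm in which the $z_i$ are orthogonal with squared norms at least $\lambda$. Then the minimax squared error in that norm is at least $a^2\lambda d/4$.*

*Proof.* For covariance matrices $\Sigma$ and $\Sigma'$, the symmetrized Kullback–Leibler divergence is

$$\tfrac12\operatorname{tr}\{\Sigma^{-1}(\Sigma'-\Sigma)\Sigma'^{-1}(\Sigma'-\Sigma)\}\le2\|\Sigma'-\Sigma\|_F^2 .$$

Average over the times and sum over subjects. The divergence between neighboring models is then at most $C$ times the left side of (B.8), and hence at most $1/2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that every estimator of $\theta$ then has worst-case expected Hamming loss at least $d/4$. Apply it to the signs of the coefficients of $\hat b$. Each wrong sign contributes at least $a^2\lambda$ to the squared error. ∎

Below, $c_1>0$ is a sufficiently small constant.

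### Proof of Theorem 1

**Upper bound for wide windows.** This step uses only (W), which gives $\iota(\psi)=0$ for every instrument. The instruments are orthonormal in $|||\cdot|||$, so (B.6) holds with $\phi_i=\psi_i$ and $c_0=1$.

The quantity $n\delta\lambda_i^2/d_i$ is nonincreasing in $i$. At $i=\ell$ it is of order $n_\delta K^{-2p-1}\asymp K^{2r_2+r_2/r_1}$. Hence $J_i$ is nonincreasing, $J_i^{2r_1+1}\asymp n\delta\lambda_i^2/d_i$ for all $i\le\ell$, and $J_\ell\asymp K^{r_2/r_1}$. Put

$$\tau_i=\lambda_iJ_i^{-2r_1}\asymp\lambda_i^{1-2\kappa}d_i^\kappa(n\delta)^{-\kappa}.$$

Since $\kappa>1/2$, the last expression is nondecreasing in $i$ and grows geometrically for $i\ge q$. Thus

$$\Big(\sum_{i\le\ell}\tau_i^{1/2}\Big)^2\le C\tau_\ell\asymp\lambda_\ell K^{-2r_2}\asymp H_n(\delta).$$

By Lemma 1(a), an instrument at level $i$ has $\|\psi\|^2\le C/(\delta\lambda_i)$. Therefore

$$\frac1n\sum_\psi\|\psi\|^2\le C\sum_{i\le\ell}\frac{J_id_i}{n\delta\lambda_i}\le C\sum_{i\le\ell}\tau_i .$$

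Because $J_i$ is nonincreasing, the span of the instruments contains $w(t)g^\delta(u)$ for all $w\in\mathcal P_{J_i}$ and $g\in\mathcal V_i$. Decompose $b'\in\mathcal B$ in its second variable along the $L^2$-orthogonal differences of the spaces $\mathcal V_i$. Project the $i$th piece onto $\mathcal P_{J_i}$ in the first variable, and discard all pieces beyond $\ell$. Lemma 1(b) and (A4) give

$$\mathfrak a\le C\sum_{i\le\ell}\tau_i^{1/2}+C\lambda_\ell^{1/2}K^{-r_2}.$$

Lemma 3 now yields

$$E|||(\hat b-b)^\delta|||^2\le C\lambda_\ell K^{-2r_2}\le CH_n(\delta). \tag{B.9}$$

**Upper bound for narrow windows.** The functionals $\partial_j$ are linearly independent, so $\|\sum_jx_j\partial_j\|_*\ge2c_0|x|$ for some $c_0>0$. By Lemma 1(c), there is a constant $D_*\le1$ such that, whenever $\delta$ and $D^{(0)},\dots,D^{(q-1)}$ are at most $D_*$,

$$\Big\|\sum_jx_jf_{j,\delta}\Big\|_*\ge c_0|x|,\qquad \Big\|\sum_jx_j(f_{j,D^{(j)}}-f_{j,\delta})\Big\|_*\le\frac{c_0|x|}{2A^2}. \tag{B.10}$$

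We may assume that $n$ exceeds any given constant, since the risk of $\hat b\in\mathcal B$ is bounded. So $\delta<\delta_c\le D_*$.

Associate with the instrument $w(t)f_{j,D}(u)$ the function $\phi=w(t)f_{j,\delta}(u)$. Integrating (B.10) over $t$ gives (B.6).

For $b'\in\mathcal B$, put $m_j(t)=\int_0^1v^jb'(t,v)\,dv/j!$. Then $\|m_j\|\le L$ and $\operatorname{dist}(m_j,\mathcal P_J)\le LJ^{-r_1}$. The remainder $b'-\sum_jm_j\pi_j$ has bounded norm and is orthogonal in $v$ to $\mathcal V_{q-1}$. By Lemma 1(b), it contributes at most $C\delta^\nu$ to $\mathfrak a$. Moreover $\pi_j^\delta=\delta^jf_{j,\delta}$, $\|f_{j,\delta}\|_*\le C$ and $\|f_{j,D}\|^2\le CD^{-2j-1}$.

Let $D^{(j)}$ and $J^{(j)}$ be the values used for index $j$. Lemma 3 bounds the risk by a constant times

$$\delta^{2\nu}+\sum_{j<q}\Big\{\delta^{2j}(J^{(j)})^{-2r_1}+\frac{J^{(j)}}{n(D^{(j)})^{2j+1}}\Big\}+\sum_\psi\iota(\psi)^2. \tag{B.11}$$

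For an omitted index, the term in braces is replaced by $\delta^{2j}$. Under (P), every $\iota(\psi)$ vanishes, and (B.11) is at most $C(\delta^{2\nu}+n^{-\kappa})$.

**Lower bound.** Let $g_1,\dots,g_{K'}$ be orthonormal in $L^2$, with the $g_k^\delta$ orthogonal in $\|\cdot\|_*$. Suppose that

$$b_\theta=a\sum_{l\le J}\sum_{k\le K'}\theta_{lk}w_l(t)g_k(v)$$

belongs to $\mathcal B$ for every $\theta$. Take $Y=X[b_\theta^\delta]$ on $[0,1]$, $Y=0$ elsewhere, and independent standard normal errors.

Let $B_\theta$ be the integral operator with kernel $\beta_\theta$. Since $B_\theta y(t)=\int_0^1b_\theta(t,v)y(t-\delta_2-\delta v)\,dv$, its operator norm is at most $\sup|b_\theta|$. This is bounded by Lemma 2. Put $y_k=\Gamma*g_k^\delta$, and change the sign of $\theta_{lk}$.

- The cross-covariance changes by $\pm2aw_l(t)y_k(t-\delta_2-s)$. The $L^2(\mathbb R^2)$ norm of this change is $2a\|y_k\|$. On the diagonal its norm is $2a|y_k(-\delta_2)|$.
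- The covariance $G_Y=B_\theta\Gamma B_\theta^T$ changes by $(B_\theta-B_{\theta'})\Gamma B_\theta^T+B_{\theta'}\Gamma(B_\theta-B_{\theta'})^T$. The Hilbert–Schmidt norm of this change is at most $Ca\|y_k\|$.
- The variance of $Y(t)$ does not change, because the $g_k^\delta$ are orthogonal and the $w_l$ have disjoint supports.

The left side of (B.8) is therefore at most

$$Cna^2\{\|y_k\|^2+y_k(-\delta_2)^2\}. \tag{B.12}$$

First take $K'=1$, $g_1=1$, $J=\lceil n^{1/(2r_1+1)}\rceil$ and $a^2=c_1J^{-2r_1-1}$. Then (B.7) applies, and (B.12) is at most $Cc_1$. Lemmas 1(a) and 4 give the lower bound $ca^2J\asymp n^{-\kappa}$.

Next take $K=[\max(2,n_\delta^{1/\sigma})]_2$ and $\lambda=\delta^{2\nu}K^{-p}$. For $g\in\mathcal Z_K$, apply (B.4) with $y=f=g^\delta$, and apply (B.3) with exponent $p$. This gives

$$\|g^\delta\|_*^2\ge c\lambda\|g\|^2,\qquad \|\Gamma*g^\delta\|^2\le C\delta\lambda^2\|g\|^2 .$$

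The subspace of $\mathcal Z_K$ on which $(\Gamma*g^\delta)(-\delta_2)=0$ has dimension $K'\ge K-1\ge K/2$. Choose the $g_k$ by diagonalizing the two inner products simultaneously on this subspace. Put $J=\lceil K^{r_2/r_1}\rceil$ and $a^2=c_1K^{-2r_2-1}/J$. Then (B.7) applies, and (B.12) is at most $Cc_1n_\delta K^{-\sigma}\le Cc_1$. By Lemma 4, every estimator satisfies

$$\max_\theta E|||(\hat b-b_\theta)^\delta|||^2\ge c\lambda K^{-2r_2}\asymp H_n(\delta),\qquad \max_\theta E\|\hat b-b_\theta\|^2\ge cK^{-2r_2}. \tag{B.13}$$

In both families $\sup|b_\theta|\le Cc_1^{1/2}$, by (B.7) and Lemma 2. So (A3) holds. ∎

### Proof of Theorem 2

For every $\delta$,

$$U_j(D_j)\le U_j(\delta)\le\delta^{2\nu}n_\delta^{-\kappa}\delta^{(4\kappa-2)(\nu-j)}. \tag{B.14}$$

For $\delta\ge\delta_c$ this is at most $H_n(\delta)$, by (B.1). All claims for wide windows then follow from (B.9) and (B.13).

Now let $\delta<\delta_c$. The claimed rate lies between $n^{-\kappa}$ and $q+1$. By Theorem 1 and the boundedness of the risk of $\hat b$, we may therefore assume that $n$ is large. We have $D_0^\circ=n^{-\kappa/(2\nu+\kappa)}$, and $(D_j^\circ)^{2(\nu-j)}\le\delta_c^2$ for $j\ge1$. Hence all $D_j\le D_*$.

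**Upper bound.** We apply (B.11). By the choice of $J$, the term in braces for index $j$ is of order $U_j(D_j)$. This is also true when $j$ is omitted. By (W), (A1) and Lemma 1(c),

$$|\operatorname{cov}\{X[f_{j,D_j}](t),\varepsilon(t)\}|=|\operatorname{cov}\{X[f_{j,D_j}-f_{j,\delta}](t),\varepsilon(t)\}|\le CD_j^{\nu-j}1\{D_j>\delta\}.$$

Here we used $\operatorname{var}\varepsilon(t)\le\operatorname{var}Y(t)$. By Bessel's inequality, index $j$ contributes at most $CD_j^{2(\nu-j)}1\{D_j>\delta\}$ to $\sum\iota(\psi)^2$. If $D_j>\delta$, then $D_j^{2(\nu-j)}=U_j(D_j)$. This proves the upper bound.

**Lower bound.** By (B.13), it suffices to show that $R_W\ge cU_j(D)$ for each $j<q$, where $D=D_j$. We construct models whose cross-covariance is confined to a strip of width $3D$, and in which the law of $Y$ does not depend on $\theta$.

*Step 1: the lag profile.* Let $f=f_{j,\delta}-\sum_{k<j}\gamma_kf_{k,\delta}$ and $F=\Gamma*f$. Note that $F^{(i)}(0)=\langle\partial_i,f\rangle_*$. As $\delta\to0$, the matrix $(\langle\partial_i,f_{k,\delta}\rangle_*)_{i,k<j}$ tends to an invertible Gram matrix. So there are bounded $\gamma_k$ such that $F^{(i)}(0)=0$ for all $i<j$.

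By (B.10) and Lemma 1(c), $\|F\|_{H^{p/2}}=\|f\|_*\asymp1$. By (B.2), $|F(u)|\le C|u|^j$. Also $f=g^\delta$ for a polynomial $g$ of degree less than $q$ with $\|g\|\le C\delta^{-j}$.

*Step 2: truncation.* Fix $\chi\in C_c^\infty(-1,2)$ with $\chi=1$ on $[0,1]$, and put $Q(u)=F(u)\chi(u/D)$. Then $Q=F$ on $[0,\delta]$, and

$$\sup|Q|\le C,\qquad \|Q\|^2\le CD^{2j+1},\qquad \|Q\|_{H^{p/2}}^2\le CD^{2j-2\nu}. \tag{B.15}$$

The first two bounds are immediate. For the third, let $F_D(x)=D^{-j}F(Dx)$. This function is bounded on $(-1,2)$, and its homogeneous Sobolev seminorm of order $p/2$ is at most $CD^{\nu-j}\le C$. On a bounded interval, the $L^2$ norm and this seminorm together control the full norm. Hence $\|\chi F_D\|_{H^{p/2}}\le C$. Rescaling gives $\|Q\|_{H^{p/2}}^2\le CD^{2j+1-p}$, as claimed.

*Step 3: the response.* Put

$$J=\lceil(n\delta^{2j}D^{2j+1})^{1/(2r_1+1)}\rceil,\qquad a^2=c_1\delta^{2j}J^{-2r_1-1},\qquad b_\theta=a\sum_l\theta_lw_l(t)g(v).$$

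Then $b_\theta\in\mathcal B$ by (B.7), and $cU_j(D)\le\delta^{2j}J^{-2r_1}\le U_j(D)$.

Since $Q\in H^{p/2}$, the Gaussian space of $X$ contains a mean-square continuous process $Z$ with $\operatorname{cov}\{X(s),Z(t)\}=Q(t-\delta_2-s)$. Let $Z_\theta(t)=a\sum_l\theta_lw_l(t)Z(t)$. For any finite set of numbers $x_i$ and times $t_i$,

$$\operatorname{var}\sum_ix_iZ_\theta(t_i)=\Big\|\sum_l\theta_ly_l\Big\|_{H^{p/2}}^2,\qquad y_l(s)=a\sum_ix_iw_l(t_i)Q(t_i-\delta_2-s).$$

Each point lies in the supports of at most $3JD+2$ of the $y_l$. The squared $H^{p/2}$ norm is equivalent to a sum of integrals of squared derivatives, plus the Slobodeckij double integral if $p/2$ is not an integer. In each integrand, at most $2(3JD+2)$ of the $y_l$ contribute at any argument. By the Cauchy–Schwarz inequality,

$$\Big\|\sum_l\theta_ly_l\Big\|_{H^{p/2}}^2\le\Lambda\sum_l\|y_l\|_{H^{p/2}}^2,\qquad \Lambda=C(1+JD).$$

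Define

$$G_0(t,t')=\Lambda a^2\sum_lw_l(t)w_l(t')\operatorname{cov}\{Z(t),Z(t')\}.$$

The last inequality says that $G_0$ minus the covariance of $Z_\theta$ is positive semidefinite. Let $\eta_\theta$ be a centered Gaussian process, independent of $X$, whose covariance is this difference. Set $Y=Z_\theta+\eta_\theta$. Then $G_Y=G_0$ for every $\theta$, and

$$G_{XY}^\theta(s,t)=a\sum_l\theta_lw_l(t)Q(t-\delta_2-s).$$

Because $Q=\Gamma*g^\delta$ on $[0,\delta]$, the error $\varepsilon=Y-X[b_\theta^\delta]$ satisfies (W). By joint normality, the conditional mean formulation holds as well.

*Step 4: moments.* By (B.15),

$$\operatorname{var}Y(t)\le Cc_1(1+JD)\,\delta^{2j}J^{-2r_1}D^{2j-2\nu}.$$

If $JD\le1$, this is at most $Cc_1$, because $D\ge D_j^\circ$ implies $U_j(D)\le D^{2(\nu-j)}$. If $JD>1$, then $DJ^{1-2r_1}\le D^{2r_1}\le D^{2(\nu-j)}$, because $r_1>1/2$ and $r_1\ge\nu$. The same bound follows.

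Take Gaussian measurement errors with unit variances and $\operatorname{cov}(e_{ij},e'_{ij}\mid T_{ij}=t)=-G_{XY}^\theta(t,t)$. This covariance is at most $Cc_1^{1/2}\le1/2$ in absolute value. So (A3) holds, the data covariance is at least half the identity, and $S_\theta$ does not depend on $\theta$.

*Step 5: conclusion.* Only the first term of (B.8) remains. It is at most

$$4na^2\|Q\|^2\le Cc_1n\delta^{2j}D^{2j+1}J^{-2r_1-1}\le Cc_1 .$$

Lemma 4 gives $R_W\ge ca^2J\|f\|_*^2\ge cU_j(D)$. ∎

### Proof of Theorem 3

The lower bound is the second part of (B.13). For $\delta<\delta_c$, the upper bound follows from $\|\hat b-b\|\le2L$.

For $\delta\ge\delta_c$, let $h=\hat b-b$, and let $h_K$ be its projection onto $L^2\otimes\mathcal P_K$. Then $\|h-h_K\|\le2LK^{-r_2}$. By Lemma 1(a) and (b),

$$\lambda_\ell\|h_K\|^2\le C|||h_K^\delta|||^2\le C|||h^\delta|||^2+C\lambda_\ell K^{-2r_2}.$$

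By (B.9), $E\|h\|^2\le CK^{-2r_2}\le Cn_\delta^{-2r_2/\sigma}$. ∎

### Proof of Corollary 1

(a) By (B.1), $H_n$ increases on $(0,\delta_c]$ and decreases on $[\delta_c,1]$. Its maximum is $n^{-2\nu/(4\nu+1)}$, and $H_n(1)=n^{-\rho}$. As $\delta\to0$, the upper bound of Theorem 2 tends to $Cn^{-2\nu\kappa/(2\nu+\kappa)}$. Since $\kappa>1/2$, we have $\kappa/(2\nu+\kappa)>1/(4\nu+1)$. The claims follow from (B.1) and Theorems 1 and 2.

(b) Each term in Theorem 2 is built from powers of $n$ and $\delta$ by taking maxima and minima. So the limit exists and is continuous and piecewise linear. At $\delta=\delta_c$, (B.14) shows that every $U_j(D_j)$ is polynomially smaller than $H_n$. This gives the peak for $y=\nu$.

Let $j\in(\nu/2,\nu)$ be an integer. Then $U_j(\delta)\le\delta^{2j}\le\delta^{2(\nu-j)}$, so $D_j=\delta$. Since $\kappa(4j+1)>2j$, the term $U_j(\delta)$ has a strict peak of height $\delta^{2j}$ at $\delta=n^{-1/(4j+1)}$. At that width, a term with $i<j$ is at most $\delta^{2i+4\kappa(j-i)}$, a term with $i>j$ is at most $\delta^{2i}$, and $H_n\le\delta^{2\nu}$. All of these are polynomially smaller than $\delta^{2j}$. By continuity, the $j$th term dominates in a neighborhood of $x=1/(4j+1)$. ∎

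### Proof of Proposition 1

Take $b(t,v)=\pm c_1w(v)$, $\varepsilon\equiv0$, $Y=0$ outside $[0,1]$, and independent standard normal errors. The covariance of $Y$ is the same under both signs. Since $|\hat w(\omega)|\le C\min(1,|\omega|^M)$,

$$\sup|\Gamma*w^\delta|\le C\int\min(1,|\delta\omega|^M)(1+\omega^2)^{-p/2}\,d\omega\le C\delta^{2\nu}.$$

For any visit times, the divergence bound in the proof of Lemma 4 is therefore at most $Cc_1^2n\delta^{4\nu}$. At $\delta=n^{-1/(4\nu)}$ this is at most $1/2$. By (B.4), $\|w^\delta\|_*^2\ge c\delta^{2\nu}=cn^{-1/2}$. Assouad's lemma with $d=1$ completes the proof. ∎
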